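# Where Training Takes a Softmax Gate

Claude

*Autonomous unpublished manuscript*

### *Switched Off, Frozen, or Lost at Infinity*

Preprint, January 2027

**Abstract.** On a two-class Gaussian mixture, a softmax attention head with an infinite prompt computes an affine score plus a sigmoid gate. The Bayes score is affine, so the head must neutralize its gate, either by switching it off or by freezing it to a constant. We ask which of these gradient flow does, and at what cost. A third outcome turns out to be possible: every model with balanced classes has trajectories that escape to infinity, although its risk has no spurious local minimum. These trajectories approach the Bayes risk if and only if the Bayes intercept is zero. In that case the risk tends to its optimum from almost every initialization, for every covariance. Among convergent trajectories, switching off is exponentially fast. Freezing leaves, outside a null set, an excess risk of exact order $t^{-2}$ for unbalanced classes and $t^{-3/2}$ for balanced ones. With many noise coordinates, zero attention scores and random values select this slow outcome with high probability. Randomizing one more block of parameters restores exponential convergence.

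**Keywords** softmax attention · Gaussian mixtures · gradient flow · Łojasiewicz inequality at infinity · convergence rates · implicit bias

## 1 Introduction

Softmax attention can select the part of a prompt that is relevant to a query. When the task is linear this ability is of no use, and training has to remove its effect.

Linear discriminant analysis (LDA) is a setting where this process can be studied exactly. Gabet, Boursier and Boyer (2026) show that an infinite-prompt softmax head is then an affine predictor plus one sigmoid. They identify two ways for it to be Bayes optimal. The sigmoid can have zero amplitude, and we then say that the gate is *switched off*. Or it can have zero slope, and we say that the gate is *frozen*. They prove exponential convergence near switched-off solutions and, for symmetric classes, on an invariant Krylov subspace.

Both mechanisms give the same classifier, so the risk cannot tell them apart. We ask: **which one does training choose, and what does the choice cost?** To answer, we must first know whether the parameters converge at all.

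**Contributions.**

- **A gradient inequality that survives at infinity.** We prove a Łojasiewicz inequality weighted by the norm of the parameters (Proposition 1). It gives global convergence as long as the value vector stays away from zero (Theorem 2). A conservation law guarantees this for natural random initializations (Corollary 3).
- **Escape occurs, and the intercept decides its effect.** Every balanced model has divergent trajectories. With a nonzero Bayes intercept, they all fail to learn. With a zero intercept, they all approach the Bayes risk, and so does almost every trajectory (Theorem 4).
- **Freezing is polynomially slow.** Frozen gates attract a nonempty open set in every LDA model. Almost every trajectory in this set has excess risk of exact order $t^{-2}$ or $t^{-3/2}$ (Theorem 5).
- **The initialization selects the mechanism.** Zero scores and a large value vector generically freeze the gate at the slow rate. A saturated initial gate is instead switched off exponentially fast (Theorem 6 and Corollary 7).

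**Related work.** The model and its minimizers are due to Gabet et al. (2026), as is the strict-saddle property for non-opposite means. They construct minimizing sequences at infinity and observe slow decay near frozen gates numerically. They leave undecided both the boundedness of the flow and the rate of that decay. Other analyses of softmax training with long prompts use Gaussian tokens, for which there is no gate (Boursier and Boyer, 2026; Goel et al., 2026).

Redundant parameters are known to slow down other algorithms. Xu and Du (2023) prove an exact $t^{-3}$ rate for learning one ReLU neuron with several. Richert et al. (2022) report a $t^{-2}$ law for sigmoidal networks, and Dwivedi et al. (2020) treat EM for overspecified mixtures. Here, a single architecture has a fast basin and a slow basin, both open.

Josz and Li (2023) show that a strict-saddle landscape can hide bad minima at infinity. Razin and Cohen (2020) obtain divergence from a sign obstruction in matrix factorization, and our degree arguments are in that spirit. Weighting the gradient by the norm goes back to Cerami (1978). See D'Acunto and Grandjean (2005) for Łojasiewicz inequalities at infinity, and Kranz et al. (2025) for neural networks. The last two works rely on tame geometry, whereas we obtain our inequality directly. The use of a conserved imbalance to prevent stalling is standard (Min et al., 2021), and Gabet et al. apply it on their invariant subspace.

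## 2 The LDA Head and Its Bayes Manifolds

**The model.** Let $\mathbb P(Y=\pm1)=\pi_\pm>0$ and $X\mid Y=y\sim\mathcal N(m_y,\Gamma)$ in $\mathbb R^d$, with $\Gamma\succ0$. Put $\Delta=m_1-m_{-1}\ne0$ and $\bar m=(m_1+m_{-1})/2$. The Bayes score is $f^\star(x)=w^\star\cdot x+b^\star$, where
$$w^\star=\Gamma^{-1}\Delta,\qquad b^\star=\log(\pi_+/\pi_-)-w^\star\cdot\bar m .$$
The model is *balanced* if $\pi_+=1/2$, and *symmetric* if in addition $\bar m=0$.

A softmax head receives infinitely many tokens $(X,Y)$ and the query $(x,0)$. Gabet et al. show that its last output depends on four parameter blocks $(U_{11},u_{12},v_{21},v_{22})$. We write these as $\theta=(U,u,v,a)\in\mathbb R^{d\times d}\times\mathbb R^d\times\mathbb R^d\times\mathbb R$. The first two are scores and the last two are values. After centering the sigmoid $\sigma(y)=(1+e^{-y})^{-1}$, their formula reads
$$f_\theta(x)=w\cdot x+c+r\,\phi(s\cdot x),\qquad \phi(y)=\sigma\big(\log(\pi_+/\pi_-)+y\big)-\tfrac12,\tag{1}$$
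$$w=U\Gamma v,\qquad c=\bar m\cdot v,\qquad r=\Delta\cdot v+2a,\qquad s=2u+U\Delta .$$
We take (1) as the definition of the predictor.

**The two mechanisms.** With $\ell(y)=\log(1+e^{-y})$, the risk is $\mathcal R(\theta)=\mathbb E\,\ell(Yf_\theta(X))$. Its excess over the risk $\mathcal R^\star$ of $f^\star$ is denoted by $\mathcal E$. A *Bayes point* is a parameter with $\mathcal E=0$, that is, with $f_\theta=f^\star$. It has $r=0$ or $s=0$. It also has $w=w^\star$, hence $v\neq0$. We set
$$\Theta_1^{\rm reg}=\{\mathcal E=0,\ s\ne0\}\ \text{(switched off)},\qquad \Theta_2^{\rm reg}=\{\mathcal E=0,\ r\ne0\}\ \text{(frozen)}.$$
The order of the first nonlinear Taylor term of $\phi$ governs the rates. It is
$$p=2\ \text{ for unbalanced classes},\qquad p=3\ \text{ for balanced classes}.$$

**The flow.** Let $e=\sigma(f_\theta(X))-\sigma(f^\star(X))$. The derivatives of the risk in $(w,c,r,s)$ are
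$$G_w=\mathbb E[eX],\quad G_c=\mathbb E[e],\quad G_r=\mathbb E[e\,\phi(s\cdot X)],\quad G_s=r\,\mathbb E[e\,\phi'(s\cdot X)X].$$
The gradient flow $\dot\theta=-\nabla\mathcal R(\theta)$ is therefore
$$\dot U=-G_w(\Gamma v)^\top-G_s\Delta^\top,\quad \dot u=-2G_s,\quad \dot v=-\Gamma U^\top G_w-G_c\bar m-G_r\Delta,\quad \dot a=-2G_r.\tag{2}$$
Since $\mathcal R$ is smooth and nonnegative, trajectories exist for all $t\ge0$, and their accumulation points are critical. Constants in $\lesssim$ and $\asymp$ depend on the model and on the set or trajectory under discussion.

## 3 Convergence or Escape

### 3.1 A gradient inequality that survives at infinity

Several statements use the following assumption, which excludes only opposite means with unequal priors:
$$\bar m\ne0\quad\text{or}\quad\pi_+=\tfrac12.\tag{M}$$

**Proposition 1 (Weighted Łojasiewicz inequality).** *The inequality*
$$(1+\|\theta\|)\,\|\nabla\mathcal R(\theta)\|\gtrsim\mathcal E(\theta)^{1-\frac1{2p+2}}$$
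*holds uniformly on each of the following unbounded sets:*

*(a) $\{\mathcal E\le K,\ |v|\ge\nu\}$, for any $K,\nu>0$, under (M);*

*(b) $\{\mathcal E\le\epsilon_0\}$, if $b^\star\ne0$, where $\epsilon_0>0$ depends only on the model.*

The weight is just small enough to control the length of a trajectory.

**Theorem 2 (Global convergence).** *In each of the following cases, a trajectory converges to a Bayes point, with $\mathcal E(\theta_t)=O(t^{-1-1/p})$:*

*(a) (M) holds and $\inf_t|v_t|>0$;*

*(b) $b^\star\ne0$ and $\mathcal E(\theta_t)\le\epsilon_0$ for some $t$.*

*Moreover, in every model each Bayes point is stable: trajectories that start near it stay near it and converge to Bayes points.*

By (b), gradient flow never follows a minimizing sequence to infinity when $b^\star\neq0$. Condition (a) can often be checked at initialization.

**Corollary 3 (Random initializations).** *Assume (M). Suppose that $\Gamma$ has an eigenvector $n$, orthogonal to both means, with $|v_0\cdot n|>|U_0n|$. Then $\theta_t$ converges to a Bayes point. In particular, if $\Gamma$ is a multiple of the identity and $d\ge3$, this convergence holds:*

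- *almost surely, when $U_0=0$ and $v_0$ has a density;*
- *with probability at least $1-3(2/3)^{(d-2)/2}$, when all parameters are i.i.d. centered Gaussians of any positive variance.*

### 3.2 Balanced classes: the intercept decides

Some condition on the initialization is needed, because divergent trajectories exist.

**Theorem 4 (Escape to infinity).** *Every balanced model, in every dimension, has a trajectory with $\|\theta_t\|\to\infty$. Moreover:*

*(i) If $b^\star=0$, every trajectory either satisfies $\mathcal E(\theta_t)\to0$ or converges to a strict saddle at which $f_\theta\equiv0$. The first alternative holds for almost every initialization, and whenever the risk falls below $\log2$.*

*(ii) If $b^\star\ne0$, every unbounded trajectory satisfies $\mathcal E(\theta_t)>\epsilon_0$ for all $t$. For $d=1$, a nonempty open set of initializations diverges.*

Part (i) covers the symmetric model with any covariance. There, every initialization $(0,0,v_0,0)$ with $v_0\ne0$ has risk $\log 2$ and a nonzero gradient, so its risk tends to $\mathcal R^\star$. The Krylov condition of Gabet et al. is thus unnecessary for convergence of the risk.

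The obstruction in (ii) is topological. The intercept $c=\bar m\cdot v$ has the correct sign only on a half-space. We construct a sphere of initializations around $\{v=0\}$ whose risk is lower than at any point of that set. The flow cannot carry the whole sphere into the half-space.

## 4 Switching Off or Freezing

### 4.1 The exact cost of a frozen gate

Call a convergent trajectory *slow* if, as $t\to\infty$,
$$\mathcal E(\theta_t)\asymp t^{-\frac p{p-1}},\qquad\|\theta_t-\theta_\infty\|\asymp t^{-\frac1{2p-2}}.\tag{3}$$
These rates are $t^{-2}$ and $t^{-1/2}$ for unbalanced classes, and $t^{-3/2}$ and $t^{-1/4}$ for balanced classes.

**Theorem 5 (Rates).** *In every LDA model:*

*(i) A trajectory with limit in $\Theta_1^{\rm reg}$ converges exponentially.*

*(ii) The initializations with limit in $\Theta_2^{\rm reg}$ form a nonempty open set. Each of these trajectories is either slow or exponentially convergent. The exponentially convergent ones start in a Lebesgue-null set.*

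For $\bar m\ne0$, part (i) is due to Gabet et al. In part (ii), the affine coefficients quickly absorb the constant and linear terms of the gate. What remains is a risk of order $|s|^{2p}$, which moves $s$ at speed $|s|^{2p-1}$.

### 4.2 The initialization selects the mechanism

Gabet et al. suggest starting from $U_0=0$, $u_0=0$, $a_0=0$ and a Gaussian $v_0$. This family is itself a null set, so Theorem 5 does not determine its behavior.

**Theorem 6 (Selection).** *Assume that $m_1$ and $m_{-1}$ are linearly independent, or that the model is symmetric. Let $n$ be a unit vector orthogonal to $m_1$, $m_{-1}$ and $\Gamma\Delta$. Start from $\theta_0=(0,u_0,\xi+\lambda n,0)$ with $\xi\in n^\perp$.*

*(i) Let $u_0=0$. For almost every $\xi$ and all sufficiently large $\lambda$, the trajectory converges to a point of $\Theta_2^{\rm reg}$ and is slow.*

*(ii) For every $\xi$, if $\lambda$ and $|u_0|$ exceed a threshold depending on $\xi$, the trajectory converges exponentially to a point of $\Theta_1^{\rm reg}$.*

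Such a vector $n$ exists for every covariance once $d\ge4$. Large $\lambda$ is what a standard Gaussian initialization produces in high dimension.

**Corollary 7 (High dimension).** *Fix a model on $\mathbb R^{d_0}$ that is symmetric or has linearly independent means. Append $d-d_0$ independent standard Gaussian coordinates to $X$. Let $U_0=0$, $a_0=0$ and $v_0\sim\mathcal N(0,I_d)$. With probability tending to one as $d\to\infty$:*

- *if $u_0=0$, the gate is frozen at the slow rates (3);*
- *if $u_0\sim\mathcal N(0,I_d)$ independently, the gate is switched off exponentially fast.*

The first case includes the symmetric isotropic model. There the direction of $v_0$ is within $O_{\mathbb P}(d^{-1/2})$ of the invariant subspace on which Gabet et al. prove exponential convergence. That rate is therefore not robust. This is consistent with the fast initial decay in their experiments, since our proof places the start of the slow phase at an excess risk of order $d^{-2p}$.

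## 5 Conclusion

An unnecessary softmax gate still shapes training. Switching it off is exponentially fast and freezing it is polynomially slow, and one block of the initialization decides between the two. Independently, the coupling of slope and intercept through the value vector can send the parameters to infinity.

Two questions remain open. We construct divergent trajectories only for balanced classes. For $b^\star\ne0$ and $d\ge2$, we do not know whether they form a null set; Corollary 3 only bounds their probability. All results concern infinite prompts and continuous time.

**AI use statement.** This text, including its proofs, was produced by an AI model. No numerical experiment was run.

# Appendix

**Guide to the proofs.**

| Main-text result | Proof location |
|---|---|
| Proposition 1 | A.2, using A.1 |
| Theorem 2 and Corollary 3 | A.3 |
| Theorem 4 | A.5 and A.6, using A.4 |
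| Theorem 5 | B.2, using B.1 |
| Theorem 6 | B.3, using B.1 and B.2 |
| Corollary 7 | B.4 |

Throughout, $g=\|\nabla\mathcal R\|$ and $\hat g=(1+\|\theta\|)g$, and $\kappa$ denotes a small positive constant. Equation (2) gives
$$|G_r|+|G_s|+|v||G_w|+|\Gamma U^\top G_w+G_c\bar m|\lesssim g.\tag{4}$$

## A Proofs for Section 3

### A.1 Size of the prediction error (preparation for Proposition 1)

Let $\psi(y)=\phi(y)-\phi(0)-\phi'(0)y$. Its first nonzero Taylor term has degree $p$, because $\phi''(0)=\pi_+\pi_-(1-2\pi_+)$ and $\sigma'''(0)\neq0$. All derivatives of $\phi$ are bounded, so on $\mathbb R$,
$$|\psi(y)|+|y\psi'(y)|\lesssim|y|^p,\qquad|y\psi'(y)-p\psi(y)|\lesssim|y|^{p+1}.\tag{5}$$
The error $h=f_\theta-f^\star$ equals
$$h(x)=A_w\cdot x+A_c+r\psi(s\cdot x),\qquad A_w=w+r\phi'(0)s-w^\star,\quad A_c=c+r\phi(0)-b^\star.\tag{6}$$
Write $A=(A_w,A_c)$, $G_A=(G_w,G_c)$ and $N=\|h(X)\|_{L^2}$. Note that $\|e\|_{L^2}\le N/4$.

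**Lemma 8.** *Uniformly over all $(w,c,r,s)$:*

*(i) $N\asymp|A|+|r||s|^p$ on $\{|s|\le1\}$. For each $\rho>0$, $N\asymp|w-w^\star|+|c-b^\star|+|r|$ on $\{|s|\ge\rho\}$. In particular, $|A_c|\lesssim N$.*

*(ii) $\min(N,N^2)\lesssim\mathcal E\le\mathbb E[eh]\le N^2/4$. Hence $N$ is bounded and $\mathcal E\asymp N^2$ on each sublevel set of the risk.*

*Proof.* Consider the families $\{\psi(s\cdot x)/|s|^p:0<|s|\le1\}$ and $\{\phi(s\cdot x):|s|\ge\rho\}$. By dominated convergence, both are relatively compact in $L^2$. Their closures add only nonzero multiples of $(\omega\cdot x)^p$ and of $\operatorname{sign}(\omega\cdot x)$, with $|\omega|=1$. No element of these closures is affine. The families are therefore bounded and at positive distance from the affine functions, which proves (i). It also follows that the normalized errors $h/N$ form a relatively compact subset of $L^2$.

For (ii), write $\mathcal E=\mathbb E\int_0^{h}[\sigma(f^\star+\tau)-\sigma(f^\star)]\,d\tau$. The upper bounds hold because $\sigma$ is increasing and $\frac14$-Lipschitz. Since $\sigma'(y+\tau)\ge \exp(-|\tau|)\,\sigma'(y)$,
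$$\mathcal E\ge\tfrac13\mathbb E\big[\sigma'(f^\star)\min(h^2,|h|)\big]\ge\tfrac13\min(N,N^2)\,\mathbb E\big[\sigma'(f^\star)\min\big((h/N)^2,|h/N|\big)\big].$$
The last expectation is a continuous positive function of $h/N$ on the unit sphere of $L^2$. By compactness it is bounded below. ∎

### A.2 The weighted inequality (proof of Proposition 1)

Fix a sublevel set, and put
$$\delta=N+\min(|r|,|s|),\qquad\mathcal G=(1+|r|)|G_w|+|G_c|+|G_r|+|G_s|.$$
If $|s|\le1$, then $\min(|r|,|s|)^{p+1}\le|r||s|^p\lesssim N$. Otherwise $|r|\lesssim N$. Hence $\delta\lesssim\mathcal E^{1/(2p+2)}$, and it suffices to prove the sharper bound
$$\mathcal E\lesssim\delta\,\hat g.\tag{7}$$

**Step 1: Effective coordinates.** We claim that
$$\mathcal E\lesssim\delta\,\mathcal G.\tag{8}$$
Let $|s|\le1$, and abbreviate $\psi=\psi(s\cdot X)$. By (6) and Lemma 8,
$$N^2\lesssim\mathbb E[eh]=A\cdot G_A+r\,\mathbb E[e\psi],\qquad|A|\lesssim N.\tag{9}$$
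The last term has two expressions:
$$r\,\mathbb E[e\psi]=r\big(G_r-\phi(0)G_c-\phi'(0)\,s\cdot G_w\big),$$
$$p\,r\,\mathbb E[e\psi]=s\cdot G_s-r\phi'(0)\,s\cdot G_w+O(|s|N^2).$$
The second uses (5) and $|r||s|^p\lesssim N$. Taking the better of the two gives $N^2\lesssim\delta\mathcal G+|s|N^2$. For $|s|\le\rho$ with $\rho$ small, the last term is absorbed. For $|s|\ge\rho$, Lemma 8 gives directly
$$N^2\lesssim\mathbb E[eh]=(w-w^\star)\cdot G_w+(c-b^\star)G_c+rG_r\lesssim N\mathcal G.$$

**Step 2: The set (a).** If $\bar m\ne0$, then (4) gives $|G_c|\lesssim g+\|U\||G_w|$. In the symmetric model $G_c=0$, since $e$ is an odd function of a symmetric variable. So under (M),
$$\mathcal G\lesssim\Big(1+\frac{1+|r|+\|U\|}{|v|}\Big)g.\tag{10}$$
Together with (8), this proves (7) when $|v|\ge\nu$.

**Step 3: The set (b).** Fix the constants on $\{\mathcal E\le1\}$. If $|c|\ge|b^\star|/4$, then $\bar m\neq0$ and $|v|\gtrsim1$, so Step 2 applies.

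Suppose that $|c|<|b^\star|/4$. For small $\epsilon_0$ we also have $|A_c|\le|b^\star|/4$, so $|r\phi(0)|$ lies between $|b^\star|/2$ and $3|b^\star|/2$. Hence $\phi(0)\ne0$ and $|r|\asymp1$. Lemma 8 then gives $|s|^p\lesssim N$ and, for small $\epsilon_0$, $|w|\ge|w^\star|/2$. Therefore $\|U\||v|\gtrsim1$, and (4) yields $|G_w|\lesssim\hat g$. Next,
$$\phi(0)G_c=G_r-\phi'(0)\,s\cdot G_w-\mathbb E[e\psi]$$
gives $|G_c|\lesssim\hat g+N^2$. Now (8) reads $\mathcal E\lesssim\delta\hat g+\delta\mathcal E$. The last term is absorbed when $\epsilon_0$ is small. ∎

### A.3 From the inequality to convergence (proofs of Theorem 2 and Corollary 3)

**Lemma 9.** *Suppose that for all large $t$, a trajectory satisfies $\mathcal R>\bar R$ and $\hat g\ge\kappa(\mathcal R-\bar R)^{1-\vartheta}$, with $0<\vartheta<1$. Then it has finite length.*

*Proof.* Since $\frac d{dt}\mathcal R=-g^2$ and $\|\dot\theta\|=g$,
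$$-\frac d{dt}(\mathcal R-\bar R)^\vartheta\ge\kappa\vartheta\,\frac{\|\dot\theta\|}{1+\|\theta\|}.$$
Thus $\log(1+\|\theta_t\|)$ has finite variation, and $\theta_t$ is bounded. The same inequality then bounds $\int\|\dot\theta\|\,dt$. ∎

*Proof of Theorem 2.* A constant trajectory satisfying (a) or (b) is a Bayes point, by Proposition 1. A nonconstant one converges by Lemma 9 with $\bar R=\mathcal R^\star$. As it is bounded, it satisfies $\dot{\mathcal E}\le-\kappa\mathcal E^{2-1/(p+1)}$, which gives the rate.

Every Bayes point has $v\neq0$, and $b^\star\ne0$ whenever (M) fails. So (7) holds on a bounded neighborhood of every Bayes point. By the computation in Lemma 9, a trajectory travels a distance $O(\mathcal E(\theta_0)^{1/(2p+2)})$ while it stays in this neighborhood. This proves stability. ∎

*Proof of Corollary 3.* Let $\Gamma n=\gamma n$. By (2),
$$\tfrac d{dt}(Un)=-\gamma(v\cdot n)G_w,\qquad\tfrac d{dt}(v\cdot n)=-\gamma\,(Un)\cdot G_w.$$
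So $(v\cdot n)^2-|Un|^2$ is conserved. It is positive initially, and Theorem 2(a) applies.

For isotropic $\Gamma$, we may take any $n$ in a fixed subspace $F$ of dimension $d-2$ orthogonal to the means. The case $U_0=0$ follows. In the Gaussian case, let $U_F$ be the restriction of $U_0$ to $F$, and $v_F$ the projection of $v_0$ onto $F$. A suitable $n$ exists exactly when $v_F^\top(U_F^\top U_F)^{-1}v_F>1$. This Hotelling statistic is distributed as a ratio $\chi^2_{d-2}/\chi^2_3$ of independent variables (Muirhead, 1982, Section 3.2). Finally,
$$\mathbb P(\chi^2_{d-2}\le\chi^2_3)\le\mathbb E\exp\big((\chi_3^2-\chi^2_{d-2})/4\big)=2^{3/2}(2/3)^{(d-2)/2}.\qquad∎$$

### A.4 The gate alone (preparation for Theorem 4)

In A.4–A.6 the model is balanced, so $\phi(y)=\frac12\tanh(y/2)$ is odd. Define
$$\mathcal R_0(r,s)=\mathbb E\,\ell\big(Yr\phi(s\cdot X)\big),\qquad\mathcal R_{\rm lin}=\min_w\mathbb E\,\ell(Yw\cdot X)\le\log2 .$$
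The minimum exists by Lemma 8. On $\{v=0\}$, the risk equals $\mathcal R_0(r,s)$.

**Lemma 10.** *We have $\mathcal R_0\ge\mathcal R_{\rm lin}$. Moreover, $\mathcal R_0$ has no critical point with $r\ne0$ and $s\ne0$.*

*Proof.* If $r=0$ or $s=0$, then $\mathcal R_0=\log2$. Otherwise write $s=\tau\omega$, with $\tau>0$ and $\omega$ in $\Sigma=\{\omega:\omega^\top\Gamma\omega=1\}$. Put $\alpha=\omega\cdot\Delta/2$ and $\mu=\omega\cdot\bar m$. Changing $(r,s)$ to $(-r,-s)$ if necessary, we may assume $\alpha\ge0$.

The function $\mathcal R_0$ is strictly convex in $r$, and $\partial_r\mathcal R_0(0,s)=-\frac12\mathbb E[Y\phi(s\cdot X)]\le0$. For $r<0$ this gives $\partial_r\mathcal R_0<0$ and $\mathcal R_0>\log2$. So assume $r>0$.

The variable $Y\omega\cdot X$ has density $q_\omega(y)\propto \exp(-(y-\alpha)^2/2)\cosh(\mu(y-\alpha))$. For odd $F$, the risk of the score $F(\omega\cdot x)$ is
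$$\int_0^\infty\big[q_\omega(y)\,\ell(F(y))+q_\omega(-y)\,\ell(-F(y))\big]dy.\tag{11}$$
The integrand is strictly convex in $F(y)$, and is minimal at
$$F_\omega(y)=\log\frac{q_\omega(y)}{q_\omega(-y)}=2\alpha y+\log\frac{\cosh(\mu(y-\alpha))}{\cosh(\mu(y+\alpha))}.$$
On $(0,\infty)$ this function is convex, since
$$F_\omega''(y)=\mu^2\big[\operatorname{sech}^2(\mu(y-\alpha))-\operatorname{sech}^2(\mu(y+\alpha))\big]\ge0 .$$
The gate $F(y)=r\phi(\tau y)$ is strictly concave there, and both functions vanish at $0$. Thus $F(y)/y$ is decreasing and $F_\omega(y)/y$ is nondecreasing. So there is $y_0\in[0,\infty]$ with $F>F_\omega$ on $(0,y_0)$ and $F<F_\omega$ on $(y_0,\infty)$.

The linear function of slope $\lim_{y\to y_0}F(y)/y$ lies between $F$ and $F_\omega$ everywhere. By (11), its risk is at most that of $F$. This proves the first claim.

Let $I(y)$ be the derivative of the integrand of (11) with respect to $F(y)$. It has the sign of $F-F_\omega$. Suppose that $\partial_r\mathcal R_0=\int_0^\infty I(y)\phi(\tau y)\,dy$ vanishes. Then $0<y_0<\infty$. The ratio $y\phi'(y)/\phi(y)=y/\sinh y$ is strictly decreasing, so
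$$\tau\,\partial_\tau\mathcal R_0=r\int_0^\infty I(y)\phi(\tau y)\Big[\frac{\tau y}{\sinh\tau y}-\frac{\tau y_0}{\sinh\tau y_0}\Big]dy>0.\qquad∎$$

**Nonoptimal critical points.** By Proposition 1(a), a nonoptimal critical point of $\mathcal R$ has $v=0$. By (4), its pair $(r,s)$ is critical for $\mathcal R_0$. Hence $f_\theta\equiv0$, $\mathcal R=\log2$ and $G_w=-\Delta/4$. In particular, *every critical point with risk below $\log2$ is a Bayes point.*

The nonoptimal critical points are strict saddles, by the argument of Gabet et al. Perturb $(U,v)$ along $(U',v')$, and adjust $(u,a)$ linearly to keep $(r,s)$ fixed. The second derivative of the risk is $2G_w^\top U'\Gamma v'$ plus a term independent of $U'$. For $v'\neq0$, a suitable $U'$ makes it negative.

### A.5 Zero intercept (proof of Theorem 4 for $b^\star=0$)

**Lemma 11.** *Let $b^\star=0$ and $\bar R>\mathcal R^\star$. There are $\kappa,\vartheta\in(0,1)$ such that $\hat g\ge\kappa(\mathcal R-\bar R)^{1-\vartheta}$ whenever $0<\mathcal R-\bar R\le\kappa$.*

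*Proof.* Otherwise there is a sequence $(\theta_i)$ with $0<\mathcal R-\bar R\le1/i$ and $\hat g\le(\mathcal R-\bar R)^{1-1/i}$. To reach a contradiction, it suffices to show that along a subsequence
$$\mathcal R-\bar R\lesssim\hat g^{1+\eta}\quad\text{for some }\eta>0.\tag{12}$$

**Reduction to the gate.** We have $\mathbb E[ef_\theta]=v\cdot\nabla_v\mathcal R+a\,\partial_a\mathcal R=O(\hat g)$, which tends to zero. Also
$$\bar R-\mathcal R^\star\le\mathbb E[eh]=\mathbb E[ef_\theta]-w^\star\cdot G_w .$$
Hence $|G_w|\gtrsim1$. Then (4) gives $|v|\lesssim g$ and $|w|+|c|\lesssim\hat g$, as well as
$$|w\cdot G_w+cG_c|=|v\cdot(\Gamma U^\top G_w+G_c\bar m)|\lesssim g^2.$$
Thus $\mathcal R_0(r,s)\to\bar R$. By convexity in $(w,c)$, we also have $\mathcal R\le\mathcal R_0(r,s)+O(g^2)$.

If $|r|\lesssim\hat g$ along a subsequence, then $f_\theta\to0$ and $\bar R=\log2$. By convexity in the score,
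$$\mathcal R-\log2\le\mathbb E[ef_\theta]=w\cdot G_w+cG_c+rG_r\lesssim\hat g^2,$$
which is (12). This settles the case $s\to0$, where $G_s=r(G_w/4+o(1))$.

We may therefore assume that $s=\omega/\varepsilon$, with $\omega\to\omega_*$ in $\Sigma$ and $\varepsilon\to\varepsilon_*\in[0,\infty)$. By Lemma 8, $r$ is bounded, so we may also assume $r\to r_*$. Setting $w$ and $c$ to zero changes $e$ by $O(\hat g(1+|X|))$. Moreover, $\mathbb E[\phi'(s\cdot X)(1+|X|^2)]\lesssim\varepsilon$ and $\varepsilon^{-1}\lesssim\|\theta\|$. With (4), we obtain
$$|\partial_r\mathcal R_0|+\varepsilon^{-1}|\nabla_s\mathcal R_0|\lesssim\hat g.\tag{13}$$

**The case $r_*=0$.** Then (13) gives $\mathbb E[Y\phi(s\cdot X)]\to0$, which forces $\omega_*\cdot\Delta=0$. Consequently $\mathbb E[YX\mid\omega_*\cdot X]=\Delta/2$. If $\varpi_\omega$ is the density of $\omega\cdot X$, then
$$\varepsilon^{-1}\nabla_s\mathcal R_0=-\frac r2\Big(\int\phi'(y)\,\mathbb E[YX\mid\omega\cdot X=\varepsilon y]\,\varpi_\omega(\varepsilon y)\,dy+O(|r|)\Big).$$
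By dominated convergence, the integral tends to a positive multiple of $\Delta$. So (13) gives $|r|\lesssim\hat g$, and (12) follows as above.

**The case $r_*\ne0$.** By (13) and Lemma 10, $\varepsilon_*=0$. Write $\mathcal R_0(r,\omega/\varepsilon)=H(r,\omega)+\varepsilon J(r,\omega,\varepsilon)$, where
$$H=\int\ell\big(\tfrac r2\operatorname{sign}y\big)q_\omega(y)\,dy,\qquad J=\int\big[\ell(r\phi(y))-\ell\big(\tfrac r2\operatorname{sign}y\big)\big]q_\omega(\varepsilon y)\,dy.$$
The function $H$ is analytic on $\mathbb R\times\Sigma$, and $H(r_*,\omega_*)=\bar R$. The function $J$ is smooth up to $\varepsilon=0$, since the bracket and its derivatives in $r$ decay exponentially in $y$. Also $J(r_*,\omega_*,0)<0$, because $\ell(y)+\ell(-y)$ increases strictly with $|y|$.

By (13), $|\nabla H|\lesssim\hat g+\varepsilon$. The inequality of Łojasiewicz (1965) for analytic functions gives $|H-\bar R|\lesssim|\nabla H|^{1+\eta}$ near $(r_*,\omega_*)$, for some $\eta\in(0,1]$. Hence
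$$\mathcal R-\bar R\le C(\hat g+\varepsilon)^{1+\eta}-\kappa\varepsilon+Cg^2 .$$
Since $\varepsilon\to0$, this implies (12). ∎

**The alternative in (i).** Suppose that $\mathcal R(\theta_t)\to\bar R>\mathcal R^\star$. The trajectory is constant, or it converges by Lemmas 9 and 11. By A.4, its limit is a strict saddle with $f_\theta\equiv0$ and risk $\log2$.

For a $C^1$ map with everywhere invertible differential, the points whose iterates converge to a linearly unstable fixed point form a null set (Lee et al., 2019). Applying this to the time-one map of the flow proves (i).

**A divergent trajectory.** Let $F=\bar m^\perp$, which contains $w^\star$. Let $P_F$ be the orthogonal projector onto $F$, and $B$ the closed unit ball of $F$. For $v\in B$, set $U=w^\star(\Gamma^{-1}v)^\top$. Choose $u$ and $a$ so that $s=4w^\star/L$ and $r=(1-|v|^2)L$. The score is
$$|v|^2f^\star+(1-|v|^2)\,L\,\phi(4f^\star/L).$$
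For large $L$, its risk is below $\log2$ on all of $B$. The boundary of $B$ consists of Bayes points, which the flow fixes.

By Brouwer's theorem, for each integer $i$ some starting point $v^{(i)}\in B$ has $P_Fv_t=0$ at time $t=i$. Consider the trajectory issued from a limit point of $(v^{(i)})$. An accumulation point of this trajectory would be a Bayes point. At that point $c=b^\star=0$, so $v\in F\setminus\{0\}$. By stability and continuity of the flow, all nearby starting points would then have $P_Fv_t\ne0$ beyond a common time. This contradicts the choice of the $v^{(i)}$. Hence $\|\theta_t\|\to\infty$. ∎

### A.6 Nonzero intercept (proof of Theorem 4 for $b^\star\ne0$)

Unbounded trajectories satisfy $\mathcal E>\epsilon_0$ by Theorem 2(b). It remains to construct them.

**A gate improves the best linear score.** Let $w_1$ attain $\mathcal R_{\rm lin}$, and let $q$ be the density of $YX$. At $r=0$, the risk of $w_1\cdot x+r\phi(s\cdot x)$ has derivative in $r$ equal to
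$$-\int\sigma(-w_1\cdot x)\,q(x)\,\phi(s\cdot x)\,dx .$$
Suppose that this vanishes for all $s$. All odd derivatives of $\tanh$ at $0$ are nonzero. Differentiating at $s=0$ therefore shows that all moments of odd degree of $\sigma(-w_1\cdot x)q(x)$ vanish. This function has Gaussian tails, so it is even. Equivalently,
$$w_1\cdot x=\log\frac{q(x)}{q(-x)}=w^\star\cdot x+\log\frac{\cosh(\bar m^\top\Gamma^{-1}x+b^\star/2)}{\cosh(\bar m^\top\Gamma^{-1}x-b^\star/2)}.$$
The last term is bounded and not identically zero, so it cannot be linear. This contradiction shows that some score $w_1\cdot x+r_1\phi(s_1\cdot x)$ has risk below $\mathcal R_{\rm lin}$.

**The degree argument.** For $|v|=\rho$, set $U=w_1(\Gamma^{-1}v)^\top/\rho^2$, and choose $u,a$ so that $(r,s)=(r_1,s_1)$. Then $w=w_1$ and $c=O(\rho)$. For small $\rho$, the risk is below $\mathcal R_{\rm lin}$ on this whole sphere. By Lemma 10, these trajectories never meet $\{v=0\}$.

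For each $t$, the map $v_0/\rho\mapsto v_t/|v_t|$ is thus homotopic to the identity of the unit sphere, hence onto. So some starting point has $b^\star c_t\le0$. At that time $|A_c|\ge|b^\star|$, and Lemma 8 gives $\mathcal E(\theta_t)\ge\epsilon_1$ for a fixed $\epsilon_1>0$.

The sets of starting points with $\mathcal E(\theta_t)\ge\epsilon_1$ are therefore nonempty. They are also compact and decreasing in $t$, so they have a common point. Its risk converges to a value in $(\mathcal R^\star,\log2)$. There is no critical point at such a level, so $\|\theta_t\|\to\infty$.

For $d=1$, the set $\{\mathcal R<\mathcal R_{\rm lin},\ b^\star\bar mv<0\}$ is open, nonempty and forward invariant. The same reasoning applies to each of its points. ∎

## B Proofs for Section 4

### B.1 An absorbing region (preparation for Theorems 5 and 6)

**Lemma 12.** *Let $C\ge1$ and $\mathcal S=\{\mathcal E<2C|s|^{2p}\}$. Suppose that on a time interval, a nonconstant trajectory satisfies*
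$$\mathcal E\le C(g^2+|s|^{2p}),\qquad|\dot s|^2\le C\mathcal E,\qquad|s|\le1/(20C^2).\tag{14}$$
*Then on this interval, $\dot{\mathcal E}\le-\mathcal E/(2C)$ outside $\mathcal S$, and the trajectory cannot leave $\mathcal S$.*

*Proof.* Outside $\mathcal S$, the first inequality gives $\mathcal E\le2Cg^2$. At a first exit time we would have $\mathcal E=2C|s|^{2p}>0$. Then $\frac d{dt}\log\mathcal E\le-1/(2C)$, whereas
$$\Big|\frac d{dt}\log|s|^{2p}\Big|\le2\sqrt2\,pC|s|^{p-1}<\frac1{2C}.$$
The ratio $\mathcal E/|s|^{2p}$ would have a negative derivative at that time, which is impossible. ∎

### B.2 Exact rates (proof of Theorem 5)

Near a point of $\Theta_1^{\rm reg}$, Lemma 8 gives $\delta\lesssim N$. So (7) becomes $\mathcal E\lesssim g^2$, and $\mathcal E$ decays exponentially. On bounded sets $g\lesssim\sqrt{\mathcal E}$, so the parameters converge exponentially as well. This proves (i).

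To see that $\Theta_2^{\rm reg}$ is nonempty, take $v=-w^\star$. Choose $U$ with $w=w^\star$, then $u$ with $s=0$, and finally $a$ with $r\ne0$ and $r\phi(0)=\log(\pi_+/\pi_-)$. The basin of $\Theta_2^{\rm reg}$ is open, by stability.

Fix $\theta^\star\in\Theta_2^{\rm reg}$ and work in a small neighborhood of it, where $N\asymp|A|+|s|^p$. In the symmetric model $A_c$ and $G_c$ vanish identically, and we delete them from $A$ and $G_A$.

**Step 1: Fast and slow variables.** The map $\theta\mapsto(A,s)$ is a submersion at $\theta^\star$. Indeed, $A_c$ is a nonconstant affine function of $(v,a)$ outside the symmetric model. Varying $U$ then adjusts $w$, since $v\neq0$, and varying $u$ adjusts $s$. By (5) and (6),
$$\nabla\mathcal R=DA^\top G_A+O(N|s|^{p-1}).\tag{15}$$
Thus $|G_A|\lesssim g+N|s|^{p-1}$. By (9), $N\lesssim|G_A|+|s|^p$. For small $s$, these combine into $N\lesssim g+|s|^p$. Also $|\dot s|\lesssim g\lesssim N$. So (14) holds near $\theta^\star$ for some $C$, which we now fix.

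Define
$$Q=Ds\,DA^\top(DA\,DA^\top)^{-1},\qquad\tilde s=s-QA .$$
Then $(Ds-Q\,DA)DA^\top=0$, which cancels the main term of (15). Hence $\frac d{dt}\tilde s=V(\theta)$ for a smooth function $V$ satisfying
$$|V|\lesssim N\big(|s|^{p-1}+|A|\big).\tag{16}$$

**Step 2: Trajectories in $\mathcal S$ are slow.** We prove a slightly more general fact: *a trajectory with limit in $\Theta_2^{\rm reg}$ is slow if $0<\mathcal E\lesssim|s|^{2p}$ for all large $t$.*

For such a trajectory $|A|\lesssim|s|^p$, so eventually $|\tilde s|\asymp|s|$. By (16), $|\frac d{dt}\tilde s|\lesssim|\tilde s|^{2p-1}$. Therefore $|\tilde s|^{-(2p-2)}$ grows at most linearly, and $|s_t|\gtrsim t^{-1/(2p-2)}$. This gives both lower bounds in (3).

Conversely, $\delta\le N+|s|\lesssim\mathcal E^{1/(2p)}$ near the limit, so (7) gives $g\gtrsim\mathcal E^{1-1/(2p)}$. Integrating $\dot{\mathcal E}=-g^2$ yields $\mathcal E\lesssim t^{-p/(p-1)}$. The computation in Lemma 9 yields $\|\theta_t-\theta_\infty\|\lesssim\mathcal E(\theta_t)^{1/(2p)}$.

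**Step 3: The other trajectories form a null set.** We use a Lyapunov–Perron argument. Complete $(A,\tilde s)$ into a chart $(A,\tilde s,\zeta)$ at $\theta^\star$, whose image is a box. By (16), $V$ vanishes to second order on $\{A=\tilde s=0\}$. Its derivative in the chart is therefore $O(|A|+|\tilde s|)$.

Let $B$ be a small closed ball around $\theta^\star$. Let $W_B$ be the closed set of points whose forward trajectory stays in $B\setminus\mathcal S$. By Lemma 12, these trajectories converge exponentially. With $\kappa=1/(4pC)$,
$$|A_t|+|\tilde s_t|\lesssim\mathcal E(\theta_t)^{1/(2p)}\le\epsilon\, \exp(-\kappa t),$$
where $\epsilon\to0$ as $B$ shrinks.

Since $\theta^\star$ is a minimum, we may assume that $\nabla^2\mathcal R\succeq-\frac\kappa2I$ on $B$. Two trajectories in $B$ then satisfy $\|\theta_t-\theta_t'\|\le \exp(\kappa t/2)\|\theta_0-\theta_0'\|$. If both start in $W_B$, their coordinates $\tilde s$ tend to zero, so
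$$|\tilde s_0-\tilde s_0'|\le\int_0^\infty|V(\theta_t)-V(\theta_t')|\,dt\lesssim\epsilon\,\|\theta_0-\theta_0'\|.$$
For small $B$, two points of $W_B$ with the same $(A,\zeta)$ must therefore coincide. By Fubini's theorem, $W_B$ is null.

**Conclusion.** The interiors of countably many such balls cover $\Theta_2^{\rm reg}$. A trajectory in the basin eventually stays in one of them. If it then meets the corresponding set $\mathcal S$, it is slow by Lemma 12 and Step 2. Otherwise it lies in $W_B$ at some integer time. The flow maps are diffeomorphisms onto their images, so the initializations of this second kind form a null set. ∎

### B.3 Selection by the initialization (proof of Theorem 6)

Assumption (M) holds. In this proof, constants depend on the model and on $\xi$, but not on $\lambda\ge1$ or $u_0$.

**Step 1: Uniformly bounded length.** Initially $w=0$, $c=\bar m\cdot\xi$ and $r=\Delta\cdot\xi$, so the risk is bounded. As long as $\|\theta_t-\theta_0\|\le\lambda/2$, inequality (10) gives $\mathcal G\lesssim g$. Then (8) gives $g\gtrsim\mathcal E^{1-1/(2p+2)}$, and the distance traveled is $O(1)$. For large $\lambda$, these estimates therefore hold forever. The trajectory converges to a Bayes point, and
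$$\int_t^\infty\|\dot\theta\|\lesssim\mathcal E(\theta_t)^{1/(2p+2)}\lesssim1.\tag{17}$$
If $|u_0|$ is large, then $|s_\infty|\ge2|u_0|-O(1)>0$. Part (ii) follows from Theorem 5(i).

From now on $u_0=0$. By (17), the quantities $U$, $r$, $c$, $s$ and $\Delta\cdot\Gamma v$ are uniformly bounded. So is $w$, by Lemma 8.

**Step 2: The gate stays almost frozen.** Put $k=4+|\Delta|^2$ and $\varepsilon=|\Gamma v_0|^{-2}\asymp\lambda^{-2}$. Equation (2) gives
$$\dot s=-kG_s-(\Delta\cdot\Gamma v)G_w,\qquad\dot w=-|\Gamma v|^2G_w-(\Delta\cdot\Gamma v)G_s+U\Gamma\dot v.\tag{18}$$
In particular, $|\dot s|+|\dot v|+|\dot a|\lesssim N$. For $|s|\le1$, (9) and $\mathcal G\lesssim g$ give $N\lesssim g+|s|^p$. The first two conditions of (14) thus hold with $C$ independent of $\lambda$.

Let $T\le\infty$ be the infimum of the times at which $\theta_t\in\mathcal S$ or $|s_t|\ge1/(20C^2)$. By Lemma 12, $N\lesssim \exp(-\kappa t)$ on $[0,T)$.

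On this interval, $\dot G_w=\mathbb E[\sigma'(f_\theta)XX^\top]\,\dot w+O(N)$, and the matrix is uniformly positive definite. By (18), $\frac d{dt}|G_w|\le-\kappa\varepsilon^{-1}|G_w|+O(N)$ almost everywhere. Hence $\int_0^T|G_w|\,dt\lesssim\varepsilon$. With $M=\mathbb E[eXX^\top]=O(N)$, Taylor's formula gives
$$G_s=r\phi'(0)G_w+r\phi''(0)Ms+O(N|s|^2).\tag{19}$$
So $|\dot s|\lesssim|G_w|+N|s|$. Grönwall's lemma and (2) now give, on $[0,T)$,
$$|s|\lesssim\varepsilon,\qquad\int_0^T|G_s|\,dt\lesssim\varepsilon,\qquad\|U\|\lesssim1/\lambda .$$

Quantities at time $T$ denote limits if $T=\infty$. For large $\lambda$, the threshold on $|s|$ is not reached at $T$. So either $T=\infty$, or $\mathcal E(\theta_T)=2C|s_T|^{2p}$. In both cases $\mathcal E(\theta_T)\to0$ as $\lambda\to\infty$.

**Step 3: The state at time $T$.** Write $x\simeq y$ if $\int_0^T|x-y|\,dt\to0$ as $\lambda\to\infty$. Put
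$$z=s/\varepsilon,\qquad\beta=c+r\phi(0),\qquad j=k\phi'(0)r+\Delta\cdot\Gamma v .$$
Here $z$ is bounded on $[0,T)$, and $\beta,r,j$ are linear in $(v,a)$. In particular, $\nabla\beta=(\bar m+\phi(0)\Delta,\ 2\phi(0))$ is constant. Since $\mathcal E(\theta_T)\to0$, we have $\beta_T\to b^\star$ and $w_T\to w^\star$.

Note that $|\Gamma v|^2=\varepsilon^{-1}+O(\lambda)$ and $G_r=\phi(0)G_c+O(N|s|)$. Step 2, together with (2), (18) and (19), therefore gives
$$\dot w\simeq-G_w/\varepsilon,\qquad(\dot v,\dot a)\simeq-G_c\nabla\beta,\qquad\dot z\simeq j\dot w-k\phi''(0)\,rMz.\tag{20}$$
In particular, $\int_0^T|\dot w|\,dt\lesssim1$. We now show that $(r_T,z_T)$ has a limit $(r_*,z_*)$, depending on $\xi$.

*Symmetric model.* Here $\nabla\beta=0$ and $\phi''(0)=0$. So (20) gives $r_*=r_0$ and $z_*=j_0w^\star$.

*Linearly independent means.* Now $\nabla\beta\ne0$. By (20), $\dot\beta\simeq-|\nabla\beta|^2G_c$ and $(\dot v,\dot a)\simeq\dot\beta\,\nabla\beta/|\nabla\beta|^2$. Hence $r=\bar r(\beta)+o(1)$ and $j=\bar\jmath(\beta)+o(1)$, uniformly on $[0,T)$. The functions $\bar r$ and $\bar\jmath$ are affine, take the values $r_0$ and $j_0$ at $\beta_0$, and have slopes that depend only on the model.

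The risk of the affine score $w\cdot x+\beta$ is coercive, and strongly convex on compact sets. Let $W(\beta)$ be its minimizer in $w$. Let $\bar G_c(\beta)$ and $\bar M(\beta)$ be the values of $G_c$ and $M$ for the score $W(\beta)\cdot x+\beta$. Then $\bar G_c'>0$, and both $\bar G_c$ and $\bar M$ vanish at $b^\star$. So $P=\bar M/\bar G_c$ is a smooth matrix-valued function on $\mathbb R$.

By strong convexity, $|w-W(\beta)|\lesssim|G_w|+\varepsilon$. Thus $M-P(\beta)G_c$ is $O(|G_w|+\varepsilon)$. It is also $O(N)$, hence $O(|G_w|+\min(\varepsilon,N))$. This gives $M\simeq P(\beta)G_c$. With $\tilde P=k\phi''(0)P/|\nabla\beta|^2$, we obtain
$$\dot z\simeq\bar\jmath(\beta)\,\dot w+\bar r(\beta)\tilde P(\beta)z\,\dot\beta .$$

Let $\Psi(\beta)$ solve $\Psi'=-\bar r\,\Psi\tilde P$ with $\Psi(b^\star)=I$. Then $\frac d{dt}(\Psi z)\simeq\bar\jmath\,\Psi\dot w$. Integrate by parts, using $z_0=w_0=0$ and $w\dot\beta\simeq W(\beta)\dot\beta$. We find $r_*=\bar r(b^\star)$ and
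$$z_*=\bar\jmath(b^\star)w^\star-\int_{\beta_0}^{b^\star}(\bar\jmath\,\Psi)'\,W\,d\beta=j_0\Psi(\beta_0)W(\beta_0)+\int_{\beta_0}^{b^\star}\bar\jmath\,\Psi W'\,d\beta.\tag{21}$$

**Step 4: The limits are nonzero for almost every $\xi$.** We have
$$r_0=\Delta\cdot\xi,\qquad j_0=(k\phi'(0)\Delta+\Gamma\Delta)\cdot\xi,\qquad\beta_0=(\bar m+\phi(0)\Delta)\cdot\xi .$$
The first two are nonzero linear forms on $n^\perp$, since they are positive at $\xi=\Delta$. This settles the symmetric model.

For linearly independent means, the forms $r_0$ and $\beta_0$ are independent. So $r_*$ is a nonconstant affine function of $\xi$.

Next, $W(\beta)$ never vanishes. Indeed, at $w=0$ the gradient in $w$ of the affine risk is $\pi_-\sigma(\beta)m_{-1}-\pi_+\sigma(-\beta)m_1\ne0$.

For affine scores, $G_w$, $G_c$ and $M$ are analytic in $(w,\beta)$ on $\{w\ne0\}$. To see this, integrate by parts within each Gaussian class. Up to constants, they become combinations, with coefficients polynomial in $w$, of the averages of $\sigma,\sigma',\sigma''$ under $\mathcal N(w\cdot m_y+\beta,\ w^\top\Gamma w)$. The Gaussian average of a bounded function is analytic in the mean and in the positive variance.

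It follows that $W$, $P$ and $\Psi$ are analytic, and that $z_*$ is analytic in $\xi$. It remains to show that $z_*\not\equiv0$. Near a point where $\beta_0=b^\star$, formula (21) gives
$$z_*=j_0w^\star+O\big(|\beta_0-b^\star|\,(|j_0|+|\beta_0-b^\star|)\big).$$
If $z_*$ vanished identically, the nonzero linear form $j_0$ would vanish to second order at that point. This is impossible.

**Conclusion.** Fix $\xi$ with $r_*\ne0$ and $z_*\ne0$. For large $\lambda$, both $r_T$ and $s_T$ are nonzero. So $\theta_T$ is not a Bayes point, and $T<\infty$. Moreover, $\mathcal E(\theta_T)\asymp\lambda^{-4p}$.

By (17), the remaining length tends to zero as $\lambda\to\infty$. Hence $r_\infty\ne0$, and $|s_t|<1/(20C^2)$ for all $t$. By the definition of $T$ the trajectory enters $\mathcal S$, and by Lemma 12 it stays there. Step 2 of B.2 shows that it is slow. ∎

### B.4 Reduction to a fixed dimension (proof of Corollary 7)

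Let $F=\mathbb R^{d_0}+\operatorname{span}(u_0,v_0)$, which is invariant under $\Gamma$. Consider parameters with $U=P_FUP_F$ and $u,v\in F$. For them, $e$ depends only on $P_FX$, so $G_w,G_s\in F$. By (2), these parameters form an invariant subspace. On it, the flow is that of the model restricted to $F$.

Almost surely, this restricted model is isometric to a fixed one. Its dimension is $d_0+1$ if $u_0=0$, and $d_0+2$ otherwise. We choose the isometry to fix $\mathbb R^{d_0}$ and to send $v_0$ to $\xi+\lambda n$, for a fixed unit vector $n\perp\mathbb R^{d_0}$. Then $\xi\sim\mathcal N(0,I_{d_0})$ and $\lambda^2\sim\chi^2_{d-d_0}$ are independent.

When $u_0=0$, we have $n^\perp=\mathbb R^{d_0}$ in the restricted model, so Theorem 6(i) applies to almost every $\xi$. In the other case, Theorem 6(ii) applies to every $\xi$. As $d\to\infty$, $\lambda$ tends to infinity in probability, and so does $|u_0|$ in the second case. Conditioning on $\xi$ and applying dominated convergence completes the proof. ∎
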